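# When Does Gaussian Variational Inference Learn the True Dynamics of a Latent SDE?

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent stochastic differential equations (SDEs) are commonly fitted by maximizing an evidence lower bound (ELBO) over Gaussian processes, and the fitted drift is then read as the dynamics of the system. Recent algorithms such as SING optimize this bound quickly. However, it has not been known when its maximizer is the true system. We prove a rigidity theorem. For a stable drift and a canonical exponential family readout, fitted flexibly with one spare latent dimension, the true model maximizes the population ELBO if and only if it is linear and Gaussian. No nonlinear drift, noise level or sampling rate is an exception. With the correct latent dimension and Gaussian observations, we show that only real-analytic drifts can be optimal, and we compute the exact bias under dense sampling. The ELBO is then a penalized log likelihood whose penalty is the squared gradient of the curl of the drift. With $n$ observations per trial, a non-gradient drift is estimated efficiently if and only if the number of trials is $o(n^2)$.

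## 1 Introduction

Latent SDEs describe noisy recordings through an unobserved state that evolves in continuous time. The object of scientific interest is usually the drift, whose fixed points, cycles and slow manifolds are interpreted as mechanisms. Since the likelihood is intractable, a standard approach replaces it by the ELBO over linear, time-varying SDEs [2, 3].

Much effort has gone into optimizing this objective. Hu, Smith and Linderman [1], building on [4], use parallel natural gradient steps in their method SING and find that better inference improves drift estimation. Simulation-free methods now optimize over the same Gaussian family [5, 6]. The remaining question is statistical: with exact optimization and unlimited trials, is the learned drift correct? A loose bound does not settle this, since a variational estimator can be consistent even when its family excludes the posterior [10].

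In this work, we answer the question for the full family of Gaussian processes. Our contributions are the following:

- **(i)** We prove that with one spare latent dimension, every stable nonlinear model is strictly beaten in population ELBO, for any readout and any data distribution. For canonical readouts, the true model is optimal exactly when it is conjugate.
- **(ii)** We show that in the correct dimension, at every level of Gaussian noise, an optimal drift is a ratio of entire functions.
- **(iii)** We derive the exact leading bias under dense observations, a sharp threshold for efficiency, and a bias correction.
- **(iv)** We show that the learned drift becomes affine as the observation noise grows, even with infinitely many trials.

## 2 Background and problem statement

### 2.1 Latent SDE models

A model $\mathcal M$ consists of a path law $p$ in $\mathbb R^D$,
$$dx_t=f(x_t)\,dt+dw_t,\qquad x_0\sim p_0,\qquad 0\le t\le T,$$
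with $p_0$ a nondegenerate Gaussian, together with a readout. Any constant nondegenerate diffusion matrix reduces to this form by a linear change of variables. The readout produces $y=(y_1,\dots,y_n)$ at times $0\le t_1<\dots<t_n\le T$, with log likelihood $\ell(y,x)=\sum_i\ell_i(y_i,x_{t_i})$.

The drift is **stable** if the SDE has an invariant probability measure. The readout is **canonical** if
$$\ell_i(y_i,x)=\tau(y_i)\cdot x-\Lambda(x)+c(y_i),$$
where $\Lambda$ and its derivatives grow at most exponentially. This covers linear Gaussian, log-linear Poisson and logistic readouts. The model is **conjugate** if $f$ is affine and $\Lambda$ is quadratic.

### 2.2 Variational learning

The variational family consists of the laws $q$ of
$$dx_t=\beta_t(x_t)\,dt+dw_t,\qquad \beta_t(x)=A_tx+b_t, \tag{1}$$
with Gaussian initial law and square-integrable $A,b$. For independent trials drawn from a distribution $P$, define the optimized ELBO and its population version by
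$$L(\mathcal M;y)=\sup_q\big\{E_q\ell(y,x)-\mathrm{KL}(q\|p)\big\},\qquad \mathcal L(\mathcal M)=E_PL(\mathcal M;y).$$
This is the continuous-time objective that SING approximates [1, Theorem 1]. Variational learning maximizes the sum of $L$ over trials. The growth and moment conditions (A1)–(A2) of Appendix A are in force throughout.

## 3 Consistency and bias of the learned drift

### 3.1 A rigidity theorem

The latent dimension is rarely known, so models are often fitted with more coordinates than needed. An **extension** of $\mathcal M$ adds one coordinate that the readout does not see:
$$dx_t=\big(f(x_t)+\varepsilon g(x_t,z_t)\big)dt+dw_t,\qquad dz_t=(v\cdot x_t-\alpha z_t)\,dt+dw'_t. \tag{2}$$
Here $\alpha>0$, $v\in\mathbb R^D$, and $z_0\sim\mathcal N(\bar z,1/(2\alpha))$ is independent of $x_0$. The function $g$ is smooth and bounded with bounded derivatives. At $\varepsilon=0$, the extension generates the same data as $\mathcal M$.

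Call $\mathcal M$ **unimprovable** if, for each $(\alpha,v,\bar z,g)$ and all sufficiently small $|\varepsilon|$, the extension has population ELBO at most $\mathcal L(\mathcal M)$. Define
$$\Omega_{ab}=\partial_bf_a-\partial_af_b,\qquad V=\tfrac12\big(|f|^2+\operatorname{div}f\big).$$

**Theorem 1 (Rigidity):** Let $\mathcal M$ be unimprovable for some data distribution $P$.

- **(a)** The curl $\Omega$ is constant and $V$ is a polynomial of degree at most two.
- **(b)** If $f$ is stable, then $f$ is affine.
- **(c)** If $f$ is affine, the readout is canonical, $t_1>0$, and $P$ is generated by $\mathcal M$, then $\mathcal M$ is conjugate.

*Proof sketch.* A Gaussian posterior can carry the linear coordinate $z$ at no cost, and $z$ acts as both a clock and a memory. Optimality therefore makes the residual $u=\beta-f$ orthogonal to the past of the path, given the present. Differentiating this relation in time gives a second-order identity for $u$. Together with the optimality conditions for $q$, that identity forces the nonconstant part of $\Omega$ and the nonaffine part of $\nabla V$ to have zero mean square. Appendix B gives the full proof.

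**Corollary 1:** Let the data be generated by $\mathcal M$.

- **(a)** Suppose the drift is stable, the readout is canonical, and $t_1>0$. Then $\mathcal M$ maximizes $\mathcal L$ among models of dimension at most $D+1$ if and only if it is conjugate.
- **(b)** Suppose an extension $\mathcal M'$ has $\mathcal L(\mathcal M')>\mathcal L(\mathcal M)$. Then $p$ has a weak neighborhood $\mathcal U$ for which the following holds almost surely, for all large numbers of trials. Every model, of any dimension, that applies the same readout to its first $D$ coordinates and has total ELBO at least that of $\mathcal M'$ gives those coordinates a law outside $\mathcal U$.

The learned latent process thus stays bounded away from the truth. The improvement occurs in population, so held-out ELBO also prefers the incorrect model. Moreover, Theorem 1(a)–(b) does not assume correct specification. Whatever the data, no stable nonlinear model is optimal across latent dimensions.

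### 3.2 The correct latent dimension

Removing the spare dimension does not restore consistency in general.

**Theorem 2:** Let the readout be $y_i\sim\mathcal N(Cx_{t_i}+d,R)$, let $f$ have bounded first and second derivatives, and let $P$ be generated by this model. Suppose that for each $g\in C_c^\infty(\mathbb R^D;\mathbb R^D)$, replacing $f$ by $f+\varepsilon g$ does not increase $\mathcal L$ for small $|\varepsilon|$. Then $f=j/\rho$, where $j$ and $\rho$ extend to entire functions on $\mathbb C^D$ and $\rho>0$ on $\mathbb R^D$.

*Proof sketch.* The stationarity equation writes $f$ as a ratio of Gaussian mixtures, and optimality of $q$ bounds their covariances from below. See Appendix C.

At every noise level, this excludes all drifts that are not real-analytic. An example is any nonlinear drift that is affine on some open set.

### 3.3 The exact bias under dense observations

We next quantify the error. Take $t_i=iT/n$ and a known Gaussian readout with $C^\top R^{-1}C$ positive definite. Rotate coordinates so that $C^\top R^{-1}C=\operatorname{diag}(\kappa_a^2)$ with $\kappa_a>0$.

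Let $f_\theta=\sum_k\theta_kg_k$, where the finitely many features $g_k$ are linearly independent, smooth, and bounded with bounded derivatives. The posterior mean of SING-GP [1], with a radial basis kernel and fixed inducing points, has this form. The initial law is known. The parameter ranges over a closed ball $\Theta$ with the true value $\theta_*$ in its interior, and $P_\theta(y)$ denotes the marginal likelihood.

Define a scale and a penalty by
$$\epsilon_n=\frac Tn,\qquad \mathcal R(f;x)=\int_0^T\sum_{a,b,c}\frac{\big(\partial_c\Omega_{ab}(x_t)\big)^2}{8\kappa_c(\kappa_a+\kappa_b+\kappa_c)}\,dt. \tag{3}$$
If every feature is a gradient, as always holds when $D=1$, this penalty vanishes and we instead use
$$\epsilon_n=\Big(\frac Tn\Big)^{3/2},\qquad \mathcal R(f;x)=\sum_{t\in\{0,T\}}\sum_{a,b,c}\frac{\big(\partial_b\partial_cf_a(x_t)\big)^2}{6\kappa_a\kappa_b\kappa_c}. \tag{4}$$
Define symmetric matrices by
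$$\theta^\top\mathcal K\theta=E_{\theta_*}\mathcal R(f_\theta;x),\qquad \mathcal I_{kl}=E_{\theta_*}\int_0^Tg_k(x_t)\cdot g_l(x_t)\,dt.$$
The matrix $\mathcal I$ is the Fisher information of the fully observed path.

**Theorem 3 (Exact bias):**

**(a)** If $x$ is the latent path that generated $y$, then
$$L(\theta;y)=\log P_\theta(y)-\tfrac12\epsilon_n\mathcal R(f_\theta;x)+r_n(\theta),$$
where $E_{\theta_*}\big[\sup_\Theta|r_n|+\operatorname{Lip}_\Theta(r_n)\big]=o(\epsilon_n)$.

**(b)** Let $\hat\theta$ maximize the total ELBO of $N$ trials. As $n,N\to\infty$ at arbitrary relative rates,
$$\hat\theta-\theta_*=N^{-1/2}Z_N-\epsilon_n\mathcal I^{-1}\mathcal K\theta_*+o_P\big(N^{-1/2}+\epsilon_n\big),\qquad Z_N\Rightarrow\mathcal N(0,\mathcal I^{-1}).$$

*Proof sketch.* Expand the log posterior in Wiener chaoses around the posterior for zero drift. The optimal Gaussian absorbs the first two chaoses, and the variance of the third gives the penalty. See Appendix D.

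The bias vanishes only in identifiable cases. A bounded field with constant curl has zero curl, as one sees from its circulation around large circles. So under (3), $\mathcal K\theta_*\ne0$ exactly when $f_{\theta_*}$ is not a gradient. Under (4), $\mathcal K\theta_*\neq0$ exactly when $f_{\theta_*}$ is not affine.

In these cases, part (a) shows that $\theta_*$ fails to maximize $\mathcal L$ for every sufficiently large fixed $n$. Part (b) gives
$$\sqrt N(\hat\theta-\theta_*)\Rightarrow\mathcal N(0,\mathcal I^{-1})\quad\Longleftrightarrow\quad N\epsilon_n^2\to0.$$
The threshold is $N=o(n^2)$ under (3) and $N=o(n^3)$ under (4). The corrected estimator $\hat\theta+\epsilon_n\mathcal I^{-1}\mathcal K\hat\theta$, with both matrices evaluated at $\hat\theta$, remains efficient when $N\epsilon_n^2$ is merely bounded.

### 3.4 Weak observations

At the opposite extreme, the error is not small.

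**Proposition 1:** Let $f_\theta=\sum_k\theta_kg_k$ with finitely many Lipschitz features, and let $\Theta$ be a compact set containing $0$ and $\theta_*$. Fix the observation times and take a Gaussian readout with $R=\sigma^2I$. As $\sigma\to\infty$, every limit point of maximizers of $\mathcal L$ has an affine drift.

The proof is in Appendix E. In this limit, multiple isolated equilibria and limit cycles are lost, although $\theta_*$ maximizes the exact population likelihood for every $\sigma$.

## 4 Related work

**VI for latent SDE models.** The family (1) is due to Archambeau et al. [2]. The theory in [1] concerns the discretization error of the ELBO. Smith et al. [5] and Bartosh and Naesseth [6] show that fixing the rotational part of $A_t$ can create a large gap, and they remove this gap in the conjugate case. Our results concern the error that remains after optimizing over all Gaussian processes. In [6], drifts fitted through wide posteriors are reported to be nearly affine over the posterior support, which agrees with Proposition 1.

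**Consistency of variational estimators.** Turner and Sahani [7] observed that variational EM favors parameters at which the bound is tight. Wang and Titterington [8] and Frazier et al. [9] prove inconsistency for restricted variational families in linear Gaussian state space models, where the full Gaussian family is exact. Westling and McCormick [10] analyze the optimized ELBO as an M-estimation criterion and give both consistent and inconsistent examples. Hall et al. [11] prove asymptotic normality for a Poisson mixed model with growing groups. We know of no earlier characterization of consistency, or formula for the bias, for nonlinear latent diffusions.

**Gaussian approximation and exact filters.** Pinski et al. [12] establish existence of optimal Gaussians on path space, and Sanz-Alonso and Stuart [13] give small-noise error bounds. Katsevich and Rigollet [14] show in finite dimensions that Gaussian VI cancels low-order Hermite terms. Our Lemma 7 uses this idea on path space. The drifts in Theorem 1(a) are those of the exact filters of Beneš [15] and Yau [16], and $\Omega$ and $\nabla V$ are the reciprocal characteristics of Clark [17]. What is new here is that statistical optimality forces a drift into this class.

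## 5 Examples

**Benchmark systems.** Theorem 1(a) applies to all three nonlinear synthetic systems in [1], with isotropic process noise. For the Lorenz drift, $\Omega_{23}$ is a nonzero multiple of $x_1$. For the Duffing drift, $\Omega_{12}$ has degree two. For the Van der Pol drift, the curl is constant but $V$ has degree six. Each is therefore strictly beaten by an incorrect model with one more coordinate. Fitting four latent coordinates to Lorenz data is the benchmark design of [5, 6].

**A shear flow.** Let $f_\theta(x)=\theta\,(0,\sin kx_1)$ and $\kappa_1=\kappa_2=\kappa$. Then $\sum_{a,b,c}(\partial_c\Omega_{ab})^2=2k^4|f_\theta|^2$. For $N\gg n^2$, Theorem 3 gives
$$\hat\theta=\theta_*\Big(1-\frac{k^4T}{12\kappa^2n}\Big)+o_P(1/n).$$
The shear is shrunk in proportion to the fourth power of its spatial frequency.

## 6 Discussion

Among stable models with canonical readouts and a spare dimension, Gaussian variational learning favors the truth only when the Kalman smoother is already exact. Dense observations nevertheless make the bias small. Theorem 3 identifies which features of the drift are suppressed and how many trials it takes for this to matter.

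Our results concern the continuous-time objective, a fixed horizon and Gaussian process posteriors. They do not cover non-Gaussian processes with Gaussian marginals. Theorem 1 gives a strict improvement without bounding its size. We also do not know whether, in the correct dimension, some nonlinear analytic drift is recovered exactly at an exceptional noise level.

## References

1. A. Hu, H. D. Smith, S. W. Linderman. SING: SDE inference via natural gradients. *NeurIPS*, 2025.
2. C. Archambeau, D. Cornford, M. Opper, J. Shawe-Taylor. Gaussian process approximations of stochastic differential equations. *Gaussian Processes in Practice*, 2007.
3. L. Duncker, G. Bohner, J. Boussard, M. Sahani. Learning interpretable continuous-time models of latent stochastic dynamical systems. *ICML*, 2019.
4. P. Verma, V. Adam, A. Solin. Variational Gaussian process diffusion processes. *AISTATS*, 2024.
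5. H. D. Smith, B. L. Trippe, S. W. Linderman. Closing the approximation gap in simulation-free latent SDEs. arXiv:2606.16138, 2026.
6. G. Bartosh, C. A. Naesseth. Gaussian flow dynamics: simulation-free neural SDE learning beyond one-time marginals. arXiv:2610.04390, 2026.
7. R. E. Turner, M. Sahani. Two problems with variational expectation maximisation for time series models. In *Bayesian Time Series Models*, 2011.
8. B. Wang, D. M. Titterington. Lack of consistency of mean field and variational Bayes approximations for state space models. *Neural Process. Lett.*, 2004.
9. D. T. Frazier, R. Loaiza-Maya, G. M. Martin. Variational Bayes in state space models: inferential and predictive accuracy. arXiv:2106.12262, 2021.
10. T. Westling, T. H. McCormick. Beyond prediction: a framework for inference with variational approximations in mixture models. *J. Comput. Graph. Statist.*, 2019.
11. P. Hall, T. Pham, M. P. Wand, S. S. J. Wang. Asymptotic normality and valid inference for Gaussian variational approximation. *Ann. Statist.*, 2011.
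12. F. J. Pinski, G. Simpson, A. M. Stuart, H. Weber. Kullback–Leibler approximation for probability measures on infinite dimensional spaces. *SIAM J. Math. Anal.*, 2015.
13. D. Sanz-Alonso, A. M. Stuart. Gaussian approximations of small noise diffusions in Kullback–Leibler divergence. arXiv:1605.05878, 2016.
14. A. Katsevich, P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Ann. Statist.*, 2024.
15. V. E. Beneš. Exact finite-dimensional filters for certain diffusions with nonlinear drift. *Stochastics*, 1981.
16. S. S.-T. Yau. Finite dimensional filters with nonlinear drift I. *J. Math. Systems Estim. Control*, 1994.
17. J. M. C. Clark. A local characterization of reciprocal diffusions. In *Applied Stochastic Analysis*, 1991.
18. C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.
19. V. I. Bogachev. *Gaussian Measures*. AMS, 1998.
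20. L. D. Brown, R. Purves. Measurable selections of extrema. *Ann. Statist.*, 1973.
21. M. Opper, C. Archambeau. The variational Gaussian approximation revisited. *Neural Comput.*, 2009.

---

# Appendix

## A Technical assumptions and preliminaries

Let $p^\circ$ be the law of Brownian motion started from $p_0$. The letter $K$ denotes constants that may change from line to line.

**(A1)** The drift is smooth, and it and its derivatives have polynomial growth. The SDE does not explode, and $\sup_{t\le T}E_p\exp(|x_t|^\delta)<\infty$ for some $\delta>0$.

**(A2)** The log likelihood is measurable, continuous in $x$, and bounded above. The function $y\mapsto E_{p^\circ}\ell(y,x)$ has all moments under $P$.

Nonexplosion and the moment bound in (A1) hold whenever $x\cdot f(x)\le K(1+|x|^2)$. This covers Lipschitz, Lorenz and Van der Pol drifts. They also hold for the Duffing drift with cubic coefficient $b>0$, because $(1+x_2^2/2+bx_1^4/4)^{1/4}$ has drift bounded above and bounded diffusion coefficient. For correctly specified models, (A2) holds for Gaussian and logistic readouts, and for log-linear Poisson readouts when $f$ is Lipschitz.

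We use the following standard facts.

- **(F1)** If $\mathrm{KL}(q\|p)<\infty$, then $dx_t=\beta_tdt+dw_t$ under $q$ for some adapted $\beta$, and [18]
$$\mathrm{KL}(q\|p)=\mathrm{KL}(q_0\|p_0)+\tfrac12E_q\int_0^T|\beta_t-f(x_t)|^2dt.$$
- **(F2)** If $q\ll\gamma$ are Gaussian measures, there are generating affine coordinates that are independent $\mathcal N(0,1)$ under $\gamma$ and independent $\mathcal N(\mu_j,\sigma_j^2)$ under $q$ [19].
- **(F3)** On Gaussian polynomials of bounded degree, all $L^r$ norms with $0<r<\infty$ are equivalent. For degree at most two and $r\ge2$, $\|\zeta\|_r\le(r-1)\|\zeta\|_2$. Projection onto a Wiener chaos is bounded on $L^r$ for $1<r<\infty$. The constants do not depend on the Gaussian measure [19].
- **(F4)** For $r\ge2$, $\|G-EG\|_r\le K_r\big\||DG|\big\|_r$, where $|DG|$ is the Cameron–Martin norm of the derivative [19].

**Lemma 1:** For $P$-a.e. $y$, the ELBO attains its supremum over all Gaussian laws on path space. Every maximizer has the form (1), and a maximizer $q_y$ can be chosen measurably.

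*Proof.* The objective is finite at $p^\circ$. Gaussian laws, including degenerate ones, form a weakly closed set. The divergence has weakly compact sublevel sets, and $E_q\ell$ is upper semicontinuous and bounded above. A maximizer therefore exists, as in [12], and can be selected measurably [20].

Apply (F1) to a maximizer $q$. Since $f$ has polynomial growth, $\beta\in L^2(dt\otimes q)$. For a.e. $t$, the variable $\beta_t$ is an $L^2$ limit of $h^{-1}E_q[x_{t+h}-x_t\mid x_{\le t}]$, so it is jointly Gaussian with $x$. The covariance of $x_t$ is continuous in $t$ and is nonsingular because $q\ll p$. Hence $E_q[\beta_t\mid x_t]=A_tx_t+b_t$ with $A,b\in L^2$.

The SDE (1) with these coefficients and initial law $q_0$ has the same one-time marginals as $q$, since their means and covariances solve the same linear ODEs. Its divergence from $p$ is smaller by $\frac12E_q\int|\beta_t-A_tx_t-b_t|^2dt$. This quantity must vanish. ∎

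**Notation.** The marginals of $q_y$ are $q_t=\mathcal N(m_t,S_t)$, and its residual is $u_t=\beta_t-f$. Fields are evaluated at $x_t$ unless stated otherwise, and $(\nabla f)_{ab}=\partial_bf_a$. Let $\Pi_j$ be the projection in $L^2(q_t)$ onto polynomials of degree at most $j$, so that $\nabla\Pi_2=\Pi_1\nabla$.

Write $\bar E$ for expectation under $P(dy)\,q_y(dx)$, and put $\langle F\rangle=\int_0^T\bar EF_t\,dt$. Let $\mathbb L^r$ be the Lebesgue spaces associated with $\langle\cdot\rangle$.

**Lemma 2:** Let $k(y)=\mathrm{KL}(q_y\|p)$. Each $\sup_tE_{q_y}|x_t|^r$ is bounded by a polynomial in $k(y)$, and $k$ has all moments under $P$. Moreover, $u,\beta,\nabla\log q_t\in\mathbb L^2$ and $A\in\mathbb L^1$.

*Proof.* Comparison with $p^\circ$ gives $k\le K-E_{p^\circ}\ell$. The entropy inequality and (A1) give $E_q|x_t|^\delta\le K+k$, and (F3) then bounds all moments. By (F1), $u\in\mathbb L^2$, and hence $\beta\in\mathbb L^2$. Next,
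$$\frac d{dt}\log\det S_t=2\operatorname{tr}A_t+\operatorname{tr}S_t^{-1}\ge\tfrac12\operatorname{tr}S_t^{-1}-2E_q|\beta_t|^2.$$
We have $\log\det S_T\le\operatorname{tr}S_T$ and $-\log\det S_0\le K+2k$. Integration shows that $\langle|\nabla\log q_t|^2\rangle=\langle\operatorname{tr}S_t^{-1}\rangle<\infty$. Finally, $|A_t|\le|A_tS_t^{1/2}|\,|S_t^{-1/2}|$, and both factors lie in $\mathbb L^2$. ∎

## B Proof of the rigidity theorem

Sections B.1–B.5 assume that $\mathcal M$ is unimprovable.

### B.1 Identities forced by the spare coordinate

Set $x_s=0$ for $s<0$.

**Lemma 3:** For every bounded measurable $\chi(t,x)$ and every $h>0$,
$$\langle\chi u\rangle=0,\qquad\langle\chi\,u\,x_{t-h}^\top\rangle=0.$$

*Proof.* Extend $q_y$ by letting $z$ follow its equation and initial law in (2). This is a linear SDE in $D+1$ dimensions. By (F1), its ELBO in the extended model is
$$L(\mathcal M;y)+\varepsilon E\int g\cdot u\,dt-\tfrac12\varepsilon^2E\int|g|^2dt.$$
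Unimprovability therefore gives $\langle g\cdot u\rangle=0$, where the expectation includes $z$.

Solving for $z$ gives
$$z_t=\bar ze^{-\alpha t}+v\cdot I_t+\eta_t,\qquad I_t=\int_0^te^{-\alpha h}x_{t-h}\,dh,$$
with $\eta_t\sim\mathcal N(0,1/(2\alpha))$ independent of $(y,x)$. Take $g$ to be a basis vector times $\chi_0(x)\cos z$ or $\chi_0(x)\sin z$, with $\chi_0\in C_c^\infty$. Dividing by the nonzero constant $Ee^{i\eta_t}$ yields
$$\big\langle\chi_0(x_t)\,u\,\exp(i\bar ze^{-\alpha t}+iv\cdot I_t)\big\rangle=0\quad\text{for all }\chi_0,\bar z,v.$$

By uniqueness of Fourier transforms, $u$ is orthogonal to every bounded function of $(t,x_t,I_t)$. This proves the first identity. Since $u,I\in\mathbb L^2$, it also gives
$$\int_0^Te^{-\alpha h}\langle\chi\,u\,x_{t-h}^\top\rangle\,dh=0\quad\text{for all }\alpha>0.$$
The bracket is continuous in $h$, because translation is continuous in $\mathbb L^2$. It therefore vanishes by uniqueness of Laplace transforms. ∎

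The next lemma is an analogue of the second Bartlett identity. Its proof uses Nelson's backward drift.

**Lemma 4:** For every bounded measurable $\chi(t,x)$, we have $\langle\chi\,(uu^\top+\nabla u)\rangle=0$.

*Proof.* Put $\beta_s^-=\beta_s-\nabla\log q_s$, and let $\Psi$ be the transition matrix of $A$. For $s<t$, $\operatorname{Cov}_q(x_t,x_s)=\Psi(t,s)S_s$, so
$$\partial_s\operatorname{Cov}_q(x_t,x_s)=\Psi(t,s)(S_sA_s^\top+I)=\operatorname{Cov}_q\big(x_t,\beta_s^-(x_s)\big).$$
Thus, under $q_y$, the Gaussian vector $x_t-x_{t-h}-\int_{t-h}^t\beta_s^-(x_s)\,ds$ is centered and independent of $x_t$.

For $\chi\in C_c^\infty((0,T)\times\mathbb R^D)$ and small $h$, Lemma 3 now gives
$$0=\frac1h\big\langle\chi u\,(x_t-x_{t-h})^\top\big\rangle=\Big\langle\chi u\,\frac1h\int_{t-h}^t\beta_s^-(x_s)^\top ds\Big\rangle.$$
Since $\beta^-\in\mathbb L^2$, we may let $h\downarrow0$ and obtain $\langle\chi u\,(f+u-\nabla\log q_t)^\top\rangle=0$. Integration by parts under $q_t$ turns this into
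$$\langle\chi(uu^\top+\nabla u)\rangle+\langle u\,(\chi f+\nabla\chi)^\top\rangle=0.$$
The second term vanishes by Lemma 3. The identity extends to bounded measurable $\chi$ because $uu^\top+\nabla u\in\mathbb L^1$. ∎

### B.2 The curl is constant

Let $Q_t$ be bounded and antisymmetric. Adding $\varepsilon Q_tS_t^{-1}(x-m_t)$ to $\beta_t$ preserves the marginals. Optimality of $q_y$ and Stein's lemma then show that $E_{q_t}\nabla u$ is symmetric for a.e. $t$. Equivalently,
$$A_t-A_t^\top=\bar\Omega_t:=E_{q_t}\Omega. \tag{5}$$
This optimality condition also appears in [6].

The antisymmetric part of Lemma 4 reads $\langle\chi(\bar\Omega-\Omega)\rangle=0$. By approximation in $\mathbb L^2$, we may take $\chi=\Omega_{ab}$. Therefore
$$\langle(\Omega_{ab}-\bar\Omega_{ab})^2\rangle=\langle\Omega_{ab}(\Omega_{ab}-\bar\Omega_{ab})\rangle=0.$$
Since $q_t$ has full support, $\Omega$ is constant.

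### B.3 The function $V$ is quadratic

Put $B=\Omega/2$. Then $f=Bx+\nabla U$ for a smooth $U$. By (5), $\beta_t=Bx+\nabla\phi_t$ for a quadratic $\phi_t$ with no constant term. Let $\tilde V=V-\frac12|Bx|^2$. Itô's formula for $U$ gives
$$\tfrac12E_q\int_0^T|u|^2dt=E_q\int_0^T\big(\tfrac12|\nabla\phi|^2+\tilde V\big)dt-E_q[U(x_T)-U(x_0)]. \tag{6}$$

Fix an open interval $J$ containing no observation time. Let $\mu_t$ collect the first and second moments of $q_t$, and perturb it by a small multiple of $\delta\mu\in C_c^\infty(J)$. The perturbed moments are generated by a unique drift of the form $Bx+\nabla\phi$, because the Lyapunov equation for $\nabla^2\phi$ has a unique symmetric solution. Its coefficients are smooth in $\mu$ and affine in $\dot\mu\in L^2$. We may therefore differentiate (6) under the integral. The other terms of the ELBO are unchanged.

For a quadratic $\psi$, let $\psi[\delta\mu]$ denote the induced variation of $E\psi$. For any $h$ of polynomial growth, the variation of $Eh$ is $(\Pi_2h)[\delta\mu]$. Vary the identity $\psi[\dot\mu]=E[\beta\cdot\nabla\psi+\frac12\Delta\psi]$ and then set $\psi=\phi_t$. This gives
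$$E[\nabla\phi\cdot\nabla\delta\phi]=\phi[\delta\dot\mu]-(\beta\cdot\nabla\phi)[\delta\mu].$$
Since $\frac12|\nabla\phi|^2-\beta\cdot\nabla\phi-\frac12|Bx|^2=-\frac12|\beta|^2$, stationarity of (6) becomes
$$\int_J\Big(\phi[\delta\dot\mu]+\big(\Pi_2V-\tfrac12|\beta|^2\big)[\delta\mu]\Big)dt=0.$$
Thus the coefficients of $\phi$ are absolutely continuous on $J$, and $\partial_t\beta=\Pi_1\nabla V-A^\top\beta$.

Constant curl implies $\Delta f=\nabla\operatorname{div}f$, so $\nabla V=(\nabla f)^\top f+\frac12\Delta f$. Using $A-A^\top=\nabla f-(\nabla f)^\top$, we obtain
$$\big(\partial_t+\beta\cdot\nabla+\tfrac12\Delta\big)u=-r-(\nabla f)^\top u,\qquad r:=\nabla V-\Pi_1\nabla V. \tag{7}$$

Apply Itô's formula to $\chi\cdot u$, for $\chi\in C_c^\infty(J\times\mathbb R^D;\mathbb R^D)$, and average over $y$:
$$\langle\chi\cdot r\rangle=\Big\langle u\cdot\big[(\partial_t+f\cdot\nabla+\tfrac12\Delta)\chi-(\nabla f)\chi\big]\Big\rangle+\sum_{a,b}\big\langle(u_au_b+\partial_bu_a)\,\partial_b\chi_a\big\rangle.$$
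Both terms vanish, by Lemmas 3 and 4. Approximating $1_J\nabla V$ in $\mathbb L^2$ gives
$$\langle1_J|r|^2\rangle=\langle1_J\nabla V\cdot r\rangle=0.$$
Hence $\nabla V$ is affine, which proves Theorem 1(a).

### B.4 Stable drifts are affine

Apply Girsanov's theorem relative to $dx=Bx\,dt+dw$. The transition density of $p$ is
$$p_t(x,x')=e^{U(x')-U(x)}k_t(x,x'),$$
where $k_t$ is a Gaussian transition density multiplied by the expectation of $\exp(-\int_0^t\tilde V)$ over the corresponding bridge. That bridge is a fixed centered Gaussian process plus a linear function of $(x,x')$. Since $\tilde V$ is quadratic, $k_t$ is either infinite everywhere or the exponential of a quadratic in $(x,x')$. Integrability of $p_t$ excludes the first case.

Let $\delta_h^3$ denote the third finite difference in $x$ with step $h$. Then
$$\delta_h^3\log p_t(x,x')=-\delta_h^3U(x).$$
The transition densities are positive. By Doob's theorem, stability therefore implies that $p_t(x+jh,\cdot)$ converges in $L^1$ to the invariant density, for $j=0,1,2,3$. Along a subsequence, all four converge at some $x'$ where this density is positive. Hence $\delta_h^3U(x)=0$ for all $x,h$. So $U$ is quadratic, which proves Theorem 1(b).

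### B.5 The readout is conjugate

Now $p$ is Gaussian. An optimal $q_y$ agrees with $p$ conditionally on $X=(x_{t_1},\dots,x_{t_n})$. Stationarity in the mean and covariance of $X$ gives the usual fixed-point equation [21]:
$$\frac{dq_y}{dp}\propto\exp\sum_i\big(\tau(y_i)\cdot x_{t_i}-\Pi_2\Lambda(x_{t_i})\big), \tag{8}$$
where the $i$th projection is taken under $q_{t_i}$. Thus $q_y$ is a Doob transform of $p$. Writing $\tau=\tau(y_n)$ and using $t_1>0$, we have
$$u_0=\nabla\log(q_0/p_0),\qquad u_{t_n-}=e:=\tau-\Pi_1\nabla\Lambda.$$
By (7), $\exp(t(\nabla f)^\top)u_t(x_t)$ is a $q_y$-martingale between observation times, up to and including its one-sided limits.

*The marginals are correct.* Since $u\in\mathbb L^2$, this martingale is continuous in $L^2(\bar E)$ at time $0$. Lemma 3 then gives $\bar E[\chi(x_0)\cdot u_0]=0$ for vector fields $\chi\in C_c^\infty$. Equivalently,
$$\bar E[\operatorname{div}\chi+\chi\cdot\nabla\log p_0]=0.$$
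By Stein's characterization, $x_0$ has law $p_0$ under $\bar E$.

For fixed $s$ and $\omega$, the function $h(t,x)=E_p[e^{i\omega\cdot x_s}\mid x_t=x]$ has bounded gradient. Itô's formula and Lemma 3 give
$$\bar Eh(s,x_s)-\bar Eh(0,x_0)=\langle1_{t<s}\,u\cdot\nabla h\rangle=0.$$
So under $\bar E$, every $x_s$ has its true law $p_s$.

*Identities at $t_n$.* It follows that $e\in L^2(\bar E)$, and the martingale property gives $u_t\to e$ in $L^2(\bar E)$ as $t\uparrow t_n$. The path $x$ is also continuous in $L^2(\bar E)$. Passing to the limit in Lemma 3 yields
$$\bar E[e\mid x_{t_n}]=0,\qquad\bar E[e\,x_s^\top]=0\quad(s\le t_n). \tag{9}$$

Let $s_n(X)$ be the gradient in $x_{t_n}$ of the prior log density of $X$. It is affine and does not depend on $y$. By (8), the corresponding gradient for $q_y$ is $e+s_n$. Integration by parts gives $E_q[e\cdot(e+s_n)]=E_q\Delta\Lambda$. With (9), this implies $\bar E|e|^2=\bar E\Delta\Lambda$.

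Also, $e$ is affine in $x_{t_n}$, so $\bar E[e\cdot\Pi_1\nabla\Lambda]=\bar E[e\cdot\nabla\Lambda]=0$. Consequently,
$$\bar E|\tau|^2=\bar E\Delta\Lambda+\bar E|\Pi_1\nabla\Lambda|^2.$$

In the true model, $\tau$ has conditional mean $\nabla\Lambda$ and conditional covariance $\nabla^2\Lambda$. Since $y$ and $x_{t_n}$ each have their true marginal law under $\bar E$,
$$\bar E|\tau|^2=\bar E\Delta\Lambda+\bar E|\nabla\Lambda|^2.$$
Subtracting gives $\bar E|\nabla\Lambda-\Pi_1\nabla\Lambda|^2=0$. Hence $\Lambda$ is quadratic, which proves Theorem 1(c). ∎

### B.6 Proof of Corollary 1

A conjugate model has a Gaussian posterior, so its ELBO equals its log likelihood. It is optimal by Gibbs' inequality. The converse is Theorem 1(b)–(c). This proves part (a).

For any path law $p'$ in $\mathbb R^D$, define $L(p';y)$ as the supremum of $E_q\ell-\mathrm{KL}(q\|p')$ over all Gaussian $q$. By data processing, a model whose first $D$ coordinates have law $p'$ has ELBO at most $L(p';y)$.

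The map $p'\mapsto L(p';y)$ is weakly upper semicontinuous. Indeed, suppose $p^j\to p'$ and $\mathrm{KL}(q^j\|p^j)$ is bounded. Then $(q^j)$ is tight, its limit points are Gaussian, and the divergence is jointly lower semicontinuous.

Let weak balls $\mathcal U$ shrink to $p$. Monotone convergence and Lemma 1 give
$$E_P\sup_{p'\in\mathcal U}L(p';y)\downarrow\mathcal L(\mathcal M)<\mathcal L(\mathcal M').$$
The suprema are universally measurable. Choose $\mathcal U$ for which the left side is below $\mathcal L(\mathcal M')$ and apply the strong law of large numbers. This proves part (b). ∎

## C Proof of Theorem 2

As in Lemma 3, $\langle g(x_t)\cdot u\rangle=0$ for all $g\in C_c^\infty$. Therefore $f\rho=j$ almost everywhere, where
$$\rho(x)=E_P\int_0^Tq_t(x)\,dt>0,\qquad j(x)=E_P\int_0^Tq_t(x)(A_tx+b_t)\,dt.$$
It suffices to show that $\rho$ and $j$ are entire.

Comparison with $p^\circ$ gives $k(y)\le K(1+|y|^2)$, so $E_q\int|u|\,dt\le K(1+|y|)$. Fix a unit vector $v$, and let $F(h)$ be the ELBO of $q_y$ translated by the constant path $hv$. The likelihood and initial terms of $F$ are quadratics in $h$ with bounded leading coefficients. Its path term is $-\frac12E_q\int|\beta_t(x_t)-f(x_t+hv)|^2dt$. Hence $F$ is $C^2$, $F''$ grows at most linearly, and
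$$-F''(0)\le K\Big(1+E_q\int|u|\,dt\Big)\le K(1+|y|).$$

Let $G$ be an independent standard normal. The law of $x+\sqrt\varepsilon Gv$ is Gaussian. Its ELBO equals $EF(\sqrt\varepsilon G)$ plus the mutual information between $G$ and the translated path. This information is at least that carried by the single time $t$. Lemma 1 therefore gives
$$F(0)\ge EF(\sqrt\varepsilon G)+\tfrac12\log\big(1+\varepsilon\,v^\top S_t^{-1}v\big).$$
Letting $\varepsilon\downarrow0$ yields $S_t^{-1}\preceq K(1+|y|)I$ for all $t$.

At complex arguments, it follows that
$$|q_t(x+i\xi)|=q_t(x)\,e^{\xi^\top S_t^{-1}\xi/2}\le K(1+|y|)^{D/2}e^{K(1+|y|)|\xi|^2}.$$
Together with Lemma 2, the bound on $S_t^{-1}$ also bounds $\int(|A_t|+|b_t|)\,dt$ by a polynomial in $|y|$. Since $f$ is Lipschitz, $y$ has all exponential moments. The integrands defining $\rho$ and $j$ are thus dominated locally uniformly on $\mathbb C^D$, and both functions are entire. ∎

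## D Proof of Theorem 3

Put $h=T/n$ and $\lambda=h^{-1/2}$. Let $\mathbb W$ be the joint law of $(x,y)$ for zero drift, and let $\gamma=\gamma_y$ be its Gaussian posterior. The posterior at $\theta$ is $\pi_\theta\propto e^{\Phi_\theta}\gamma$, where
$$\Phi_\theta=\theta\cdot F-\tfrac12\theta^\top J\theta,\qquad F_k=\int_0^Tg_k(x_t)\cdot dx_t,\qquad J_{kl}=\int_0^Tg_k\cdot g_l\,dt.$$
The features are bounded, so $J$ is bounded and $F$ has all exponential moments. In particular, the true joint law has a density with respect to $\mathbb W$ that is bounded in $L^2$, uniformly in $n$.

For fixed $y$, let $G^\perp$ denote the projection of $G\in L^2(\gamma)$ onto the chaoses of order at least three. In D.1, D.2 and D.4, orders of magnitude for single-trial quantities hold in every $L^r(\mathbb W)$ with $r<\infty$.

### D.1 The reference posterior

Under $\mathbb W$, write $x=m+\xi$, where $m=E[x\mid y]$ and $\xi$ is independent of $y$. Put $\kappa=\operatorname{diag}(\kappa_a)$.

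**Lemma 5:** We have $d\xi=-H_t\xi\,dt+d\tilde w$ for a Brownian motion $\tilde w$ and a deterministic diagonal $H_t$. Moreover:

1. $0\preceq H_t\preceq K\lambda I$, and $H_t/\lambda\to\kappa$ for $t<T$.
2. $|\operatorname{Cov}(\xi_s,\xi_t)|\le K\lambda^{-1}e^{-\lambda|t-s|/K}$.
3. $\lambda\operatorname{Cov}\xi_t$ tends to $(2\kappa)^{-1}$ for $0<t<T$, and to $\kappa^{-1}$ for $t\in\{0,T\}$.
4. $m$ is piecewise linear, and $\dot m_t=O(\lambda^{1/2})$ uniformly in $t$.

*Proof.* The matrix $H$ is the backward information matrix of the Kalman smoother. It satisfies $\dot H=H^2$ between observations, $H_{t_i-}=H_{t_i+}+\kappa^2$, and $H_{T+}=0$. Its $a$th entry is $-\dot\psi/\psi$, where $\psi$ linearly interpolates
$$\psi(ih)=\cosh\big(\omega(n-i+\tfrac12)\big),\qquad\cosh\omega=1+\tfrac12\kappa_a^2h.$$
Here $\omega\to0$ and $\omega/h\sim\lambda\kappa_a$. On the $i$th interval, the entry equals $(1+o(1))\lambda\kappa_a\tanh(\omega(n-i+1))$, uniformly in $i$. This proves claim 1.

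The transition factor from $s$ to $t$ is $\psi(t)/\psi(s)$, and $\psi(t)\sim\cosh(\omega(T-t)/h)$ uniformly. Also, $\operatorname{Cov}\xi_0=((\operatorname{Cov}p_0)^{-1}+H_0)^{-1}$. Variation of constants gives claims 2 and 3, using $\int_0^\infty e^{-2\kappa_as}ds=1/(2\kappa_a)$ and $\int_0^\infty\operatorname{sech}^2(\kappa_as)\,ds=1/\kappa_a$.

Brownian bridges have linear means, so $m$ is piecewise linear. On each interval, independence gives
$$Dh=h^2E|\dot m|^2+E|\xi_{ih}-\xi_{(i-1)h}|^2\ge h^2E|\dot m|^2+Dh\,e^{-2K\lambda h}.$$
Thus $E|\dot m|^2\le K\lambda$. Since $\dot m$ is Gaussian, claim 4 follows. ∎

By claim 2, the covariance operator of $\xi$ on $L^2[0,T]$ has norm $O(\lambda^{-2})$. For $G=\int\varphi_t(\xi_t)\,dt$, where $\varphi$ may depend on $y$, (F4) therefore gives
$$\|G-E_\gamma G\|_r\le K_r\lambda^{-1}\Big(\int_0^T\|\nabla\varphi_t(\xi_t)\|_r^2\,dt\Big)^{1/2}. \tag{10}$$

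### D.2 The third chaos

**Lemma 6:** The fluctuations $F-E_\gamma F$ and $J-E_\gamma J$ are $O(\lambda^{-1/2})$. Moreover, $J^\perp=O(\lambda^{-2})$, $F^\perp=O(\epsilon_n^{1/2})$, and
$$E_\gamma\big[(\theta\cdot F^\perp)^2\big]=\epsilon_n\mathcal R(f_\theta;x)+o(\epsilon_n). \tag{11}$$

*Proof.* Consider $\int\varphi(x_t)\,dt$, where $\varphi$ has bounded derivatives. By (10), its fluctuation is $O(\lambda^{-1})$. The remainder of the second-order Taylor expansion of $\varphi$ at $m_t$ has gradient $O(|\xi|^2)=O(\lambda^{-1})$. So the $\perp$ component of the integral is $O(\lambda^{-2})$. This treats $J$.

Write $f=f_\theta$ and $G=\theta\cdot F$. Then
$$G=\int f(m+\xi)\cdot\dot m\,dt+\int f(m)\cdot d\xi+\int\big(f(m+\xi)-f(m)\big)\cdot d\xi.$$
Integrate the middle term by parts, and substitute $d\xi=-H\xi\,dt+d\tilde w$ in the last. The boundary and martingale terms are $O(\lambda^{-1/2})$. Each time integrand has gradient $O(\lambda^{1/2})$ in $\xi$. By (10), $G-E_\gamma G=O(\lambda^{-1/2})$.

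*Reduction to a cubic.* Write $\equiv$ for equality modulo chaoses of order at most two, and put $f_{a,bc}=\partial_b\partial_cf_a(m_t)$. Expand $f(m+\xi)$ to second order in $G$. The remainder is $O(|\xi|^3)$ with gradient $O(|\xi|^2)$. Its integral against $d\tilde w$ is $O(\lambda^{-3/2})$. By (10), so is the fluctuation of its integral against $(\dot m-H\xi)\,dt$. Hence
$$G\equiv\tfrac12\sum_{a,b,c}\int f_{a,bc}\,\xi_b\xi_c\,d\xi_a+O(\lambda^{-3/2}).$$

Define a symmetric tensor, a cubic form and a vector field by
$$\mu_{abc}=\frac{\kappa_af_{a,bc}+\kappa_bf_{b,ca}+\kappa_cf_{c,ab}}{\kappa_a+\kappa_b+\kappa_c},\qquad Q=\tfrac16\sum_{a,b,c}\mu_{abc}\xi_a\xi_b\xi_c,\qquad Y_a=\tfrac12\sum_{b,c}(f_{a,bc}-\mu_{abc})\xi_b\xi_c.$$
The cubic integral equals $\int(\nabla_\xi Q+Y)\cdot d\xi$. Symmetrizing the indices shows that $Y\cdot\kappa\xi=0$.

By Itô's formula and (10),
$$\int\nabla_\xi Q\cdot d\xi=[Q]_0^T-\int\partial_mQ\cdot\dot m\,dt-\tfrac12\int\Delta_\xi Q\,dt\equiv O(\lambda^{-3/2}).$$
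The drift part of $\int Y\cdot d\xi$ is $-\int Y\cdot(H-\lambda\kappa)\xi\,dt$. Its fluctuation is $o(\lambda^{-1})$, by (10) and Lemma 5. The term $\int(E_\gamma Y)\cdot d\tilde w$ lies in the first chaos. We conclude that
$$G^\perp=\int(Y-E_\gamma Y)\cdot d\tilde w+o(\lambda^{-1}),$$
since the displayed integral lies in the third chaos. That integral is $O(\lambda^{-1})$.

*Its variance.* Itô's isometry and Lemma 5 give
$$\lambda^2E_\gamma(G^\perp)^2=\int_0^T\sum_{a,b,c}\frac{\kappa_a(f_{a,bc}-\mu_{abc})^2}{8\kappa_a\kappa_b\kappa_c}\,dt+o(1).$$
Average the summand over cyclic permutations of $(a,b,c)$ and use the weighted variance identity
$$\sum_{\rm cyc}\kappa_a(f_{a,bc}-\mu_{abc})^2=\frac{\sum_{\rm cyc}\kappa_a\kappa_b(f_{a,bc}-f_{b,ca})^2}{\kappa_a+\kappa_b+\kappa_c}.$$
Since $f_{a,bc}-f_{b,ca}=\partial_c\Omega_{ab}(m_t)$ and $x_t-m_t\to0$, this proves (11) in case (3).

*Gradient features.* If $f=\nabla U$, then $G=U(x_T)-U(x_0)-\frac12\int\Delta U\,dt$. The first paragraph and Taylor's theorem give
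$$G^\perp=\tfrac16\sum_{t\in\{0,T\}}\big(\nabla^3U(m_t)[\xi_t,\xi_t,\xi_t]\big)^\perp+O(\lambda^{-2}).$$
The covariance between the two endpoint terms is exponentially small. By Wick's formula and Lemma 5, each has variance $\lambda^{-3}\sum_{a,b,c}f_{a,bc}^2/(6\kappa_a\kappa_b\kappa_c)+o(\lambda^{-3})$. This proves (11) in case (4). ∎

### D.3 The optimal Gaussian under a small perturbation

**Lemma 7:** There are universal constants $\delta_0,K$ with the following property. Let $\gamma$ be Gaussian, with norms taken in $L^r(\gamma)$. Let $\Phi,G$ be centered, with $\|\Phi\|_6,\|G\|_6\le\delta\le\delta_0$ and $E_\gamma e^{2|\Phi|}\le2$. If $\pi\propto e^\Phi\gamma$ and $q$ is any Gaussian minimizer of $\mathrm{KL}(\cdot\|\pi)$, then
$$\big|E_\pi G-E_qG-E_\gamma[\Phi^\perp G^\perp]\big|\le K\delta\big(\|\Phi^\perp\|_6^2+\|G^\perp\|_6^2\big).$$

*Proof.* We have $\mathrm{KL}(q\|\pi)\le\mathrm{KL}(\gamma\|\pi)=\log E_\gamma e^\Phi\le K\delta^2$. So $q$ is within Hellinger distance $K\delta$ of $\gamma$. In the coordinates of (F2), their Hellinger affinity is
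$$\prod_j\Big(\frac{2\sigma_j}{1+\sigma_j^2}\Big)^{1/2}\exp\Big(-\frac{\mu_j^2}{4(1+\sigma_j^2)}\Big).$$
For small $\delta_0$, it follows that $\sum_j\big(\mu_j^2+(\sigma_j-1)^2\big)\le K\delta^2$.

Let $\mathcal H$ be the sum of the first and second chaoses. We have shown that $q\propto e^\eta\gamma$ with $\eta\in\mathcal H$ and $\|\eta\|_2\le K\delta$. By (F3), $E_\gamma e^{4|\eta|}\le K$ and $\|dq/d\gamma-1\|_2\le K\delta$. Consequently, for centered $X,X'$,
$$|\operatorname{Cov}_q(X,X')-E_\gamma XX'|\le K\delta\|X\|_4\|X'\|_4. \tag{12}$$

Small exponential tilts of $q$ by elements of $\mathcal H$ remain Gaussian. Optimality therefore shows that $r=\Phi-\eta$ is uncorrelated with $\mathcal H$ under $q$. Write $r=\Phi^\perp+\zeta$ with $\zeta\in\mathcal H$. Applying (12) to $(r,\zeta)$ and using (F3) gives
$$\|\zeta\|_2^2\le K\delta\big(\|\Phi^\perp\|_4+\|\zeta\|_2\big)\|\zeta\|_2.$$
Hence $\|r\|_6\le K\|\Phi^\perp\|_6$. A second application of (12) gives
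$$\operatorname{Cov}_q(r,G)=\operatorname{Cov}_q(r,G^\perp)=E_\gamma[\Phi^\perp G^\perp]+O\big(\delta\|\Phi^\perp\|_6\|G^\perp\|_6\big).$$

Finally, interpolate between $q$ and $\pi$ by $q^s\propto e^{sr}q$ for $0\le s\le1$. Their densities are bounded in $L^2(\gamma)$, by convexity and Jensen's inequality. The derivative of $E_{q^s}G$ at $0$ is $\operatorname{Cov}_q(r,G)$. Its second derivative is the joint cumulant of $(r,r,G)$ under $q^s$, which is at most $K\|r\|_6^2\|G\|_6$ in absolute value. Taylor's theorem completes the proof. ∎

### D.4 Expansion of the ELBO

Enlarge $\Theta$, for this subsection only, to a ball containing $0$. The gap is
$$\Gamma(\theta):=\log P_\theta(y)-L(\theta;y)=\log E_\gamma e^{\Phi_\theta}-\sup_q\{E_q\Phi_\theta-\mathrm{KL}(q\|\gamma)\}.$$
By Lemma 1, the supremum may be taken over all Gaussians. Since $J$ is bounded, the supremum is semiconvex in $\theta$. Thus $\Gamma$ is Lipschitz. Along any line with direction $v$, its derivative is almost everywhere
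$$(E_{\pi_\theta}-E_{q_\theta})[v\cdot\nabla_\theta\Phi_\theta],$$
where $q_\theta$ is any maximizer.

Let $W=K(|F-E_\gamma F|+|J-E_\gamma J|)$, with $K$ chosen so that $W$ dominates the centered versions of $\Phi_\theta$ and $\nabla_\theta\Phi_\theta$ on $\Theta$. Then $W=O(\lambda^{-1/2})$, and its exponential moments are bounded uniformly in $n$. Define the event
$$\mathcal G=\big\{\|W\|_{L^6(\gamma)}\le\lambda^{-1/4},\ E_\gamma e^{2W}\le2\big\}.$$
Markov's inequality and $e^{2W}-1\le2We^{2W}$ show that $\mathbb W(\mathcal G^c)=O(\lambda^{-r})$ for every $r$.

On $\mathcal G$, apply Lemma 7 with $\delta=\lambda^{-1/4}$. By Lemma 6, the derivative of $\Gamma$ equals
$$E_\gamma\big[(\theta\cdot F^\perp)(v\cdot F^\perp)\big]+O\big(\lambda^{-1/4}\epsilon_n+\lambda^{-2}\epsilon_n^{1/2}\big),$$
uniformly in $\theta$ and unit $v$. The error is $o(\epsilon_n)$ in both cases (3) and (4).

For arbitrary $y$, comparison with $\gamma$ gives $\mathrm{KL}(q_\theta\|\gamma)\le E_{q_\theta}W$. The entropy inequality then gives $E_{q_\theta}W\le\log E_\gamma e^{2W}$. Also, $E_{\pi_\theta}W\le E_\gamma[We^W]$. Hence $\operatorname{Lip}(\Gamma)$ has bounded moments, and the contribution of $\mathcal G^c$ is $o(\epsilon_n)$.

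Both sides of (11) are quadratic forms in $\theta$, so (11) also holds in Lipschitz norm. Since $\Gamma(0)=0$, the supremum norm and Lipschitz constant of $\Gamma-\frac12\epsilon_n\mathcal R$ are $o(\epsilon_n)$ in $L^2(\mathbb W)$. The Cauchy–Schwarz inequality transfers this to the true law and proves Theorem 3(a).

### D.5 Asymptotics of the estimator

Let $l(\theta)=N^{-1}\sum_j\log P_\theta(y^j)$. For one trial,
$$\nabla^2\log P_\theta(y)=-E_{\pi_\theta}J+\operatorname{Cov}_{\pi_\theta}(F-J\theta).$$
Since $d\pi_\theta/d\gamma\le e^W$, this differs from $-J(x)$ by $o(1)$ in $L^1$, uniformly in $\theta$. Therefore $\sup_\Theta|\nabla^2l+\mathcal I|\to0$ in probability. The matrix $\mathcal I$ is positive definite because the features are independent and $x_t$ has full support.

The score at $\theta_*$ is $E_{\theta_*}[s\mid y]$, where $s=F-J\theta_*$ is centered with covariance $\mathcal I$. By Lemma 6, $E_{\theta_*}|s-E_{\theta_*}[s\mid y]|^2\to0$. Hence
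$$\sqrt N\,\nabla l(\theta_*)=\mathcal IZ_N+o_P(1),\qquad Z_N=\mathcal I^{-1}N^{-1/2}\sum_js^j\Rightarrow\mathcal N(0,\mathcal I^{-1}).$$

By part (a) and the law of large numbers, the average ELBO is $l(\theta)-\frac12\epsilon_n\theta^\top\mathcal K\theta$ plus a remainder with Lipschitz constant $o_P(\epsilon_n)$. After subtracting its value at $\theta_*$, it converges uniformly in probability to $-\frac12(\theta-\theta_*)^\top\mathcal I(\theta-\theta_*)$. Thus $\hat\theta\to\theta_*$, and $\hat\theta$ is interior with probability tending to one. At an interior maximizer,
$$\nabla l(\hat\theta)=\epsilon_n\mathcal K\hat\theta+o_P(\epsilon_n).$$
Substituting $\nabla l(\hat\theta)=\nabla l(\theta_*)-(\mathcal I+o_P(1))(\hat\theta-\theta_*)$ proves Theorem 3(b). ∎

## E Proof of Proposition 1

Let $\theta_\sigma$ maximize $\mathcal L$, and let $\Gamma$ be the gap as in D.4. The gap vanishes at $\theta=0$, so
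$$E_{\theta_*}\Gamma(\theta_\sigma)\le E_{\theta_*}\log\frac{P_{\theta_\sigma}(y)}{P_0(y)}\le\mathrm{KL}(P_{\theta_*}\|P_0)=O(\sigma^{-2}).$$
The last bound follows by coupling the two latent paths and using convexity of the divergence. By Pinsker's inequality, the total variation distance from $\pi_{\theta_\sigma}$ to the set of Gaussian laws tends to zero in probability.

As a function of $x$, the likelihood is proportional to
$$\exp\Big(\sigma^{-2}\sum_i\big[(y_i-d)\cdot Cx_{t_i}-\tfrac12|Cx_{t_i}|^2\big]\Big).$$
We have $|y|/\sigma^2\to0$ in probability, and the priors $p^\theta$ have uniformly bounded exponential moments. The displayed function therefore tends to $1$ in $L^1(p^\theta)$, in probability and uniformly in $\theta$. It follows that the prior $p^{\theta_\sigma}$ also approaches the set of Gaussian laws.

The map $\theta\mapsto p^\theta$ is continuous in total variation, by Girsanov's theorem. Every limit point $\theta$ thus has a Gaussian path law. Lemma 1 with $\ell=0$ shows that this law has the form (1), so $f_\theta$ is affine. ∎
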